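# D2D Coded Caching with Random Requesters and $s$ Senders: The Large-System Tradeoff under Linear or File-wise Placement

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the device-to-device (D2D) coded caching problem of Wang, Liu and Kang, each of $K$ users caches a fraction $\mu$ of $N$ files. Any $K-s$ users then make requests, and the other $s$ users are the only senders. Those authors solved the case $K=3$, $s=1$. The rate of their general scheme grows linearly with $\min\{N,K\}$. We give an interference alignment scheme whose rate, for every $N$ and $K$, is $\frac{s\mu(1-\mu)}{(s+1)\mu-1}$ for $\frac1{s+1}<\mu\le\frac1s$, and $\frac{1-\mu}{\mu}$ for $\mu\ge\frac1s$.

We prove that, as $N,K\to\infty$, this rate is optimal for every $s$ and $\mu$ among schemes whose placement is linear or encodes each file separately. The delivery may be arbitrary. Among all schemes, in the same limit, the rate is optimal when $s\ge2$ and $\mu\ge\frac12$, and when $s=1$ and $\mu\ge1/\sqrt2$. Elsewhere it is optimal within a factor of 2, and at $\mu=1/s$ this factor tends to 1 as $s$ grows. For one sender and every $K$, we also find the large-library tradeoff under file-wise placement. Finally, we show that one-shot delivery loses a factor unbounded in $s$, whatever the placement.

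## I. Introduction

Coded caching, introduced by Maddah-Ali and Niesen (MAN) [1], arranges the users' caches so that one transmission serves many requests. If every user stores a fraction $\mu$ of the library, a server can satisfy any number of users at rate at most $(1-\mu)/\mu$. Yu, Maddah-Ali and Avestimehr [2] proved that, for large libraries, the MAN scheme is optimal within a factor of 2, and exactly optimal on roughly the upper half of the memory range.

Ji, Caire and Molisch [3] obtained the rate $(1-\mu)/\mu$ without a server, by letting all users transmit. Yapar *et al.* [4] found the optimal D2D rate under uncoded placement and *one-shot* delivery, in which each requested bit is decoded from a single user's signal. They also showed that these restrictions cost at most a factor of 4.

Wang, Liu and Kang [5] proposed a model in which only the $s$ users without a request transmit. These users are unknown during placement, so every cache must be useful both for sending and for cancelling interference. They found the optimal tradeoff for three users and one sender. For general $K$ and $s$, they gave a scheme based on MDS codes and memory sharing [5, Theorem 3], without a converse. For fixed $s$ and $\mu<1$, its rate grows linearly with $\min\{N,K\}$.

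The closest related model is the partially cooperative network [6], [7], in which the $s$ senders also request files. The scheme of [7] applies to our problem when $\mu\ge1/s$, but for fixed $s$ and $\mu<1$ its rate grows linearly with $K$. In caching with offline users [8], [9], the requesters are also unknown, but a server transmits.

This leaves open how much of the multicast gain a few unknown senders can provide.

### A. Main Contributions

1) We construct a scheme whose rate is independent of $N$ and $K$ for every $\mu$ above the feasibility threshold $\frac1{s+1}$. Its placement need not depend on $s$. When $s\mu\ge1$, any $s$ users achieve the rate $(1-\mu)/\mu$.

2) In the limit $N,K\to\infty$, we prove a matching converse for all $s$ and $\mu$ under linear placement, and also under file-wise placement. For unrestricted schemes we prove a matching converse for large caches, and approximate converses elsewhere.

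3) We treat two further scenarios. The first is one sender and finite $K$, which we solve for file-wise placement as $N\to\infty$. The second is one-shot delivery. At $\mu=1/s$ it needs rate at least $s(s-2)/8$ in the large-system limit, whereas our scheme has rate $s-1$.

## II. System Model

Write $[n]=\{1,\dots,n\}$. The library $W=(W_1,\dots,W_N)$ consists of independent files, uniform on a common finite set whose size the designer may choose. Entropies and lengths are measured in files, so $H(W_n)=1$.

In the placement phase, User $k\in[K]$ stores a function $Z_k$ of $W$, of length at most $M=\mu N$. In the delivery phase, an arbitrary set $\mathcal S$ of $s$ users become senders. Each of the other $r=K-s\ge1$ users requests a file $W_{d_k}$. All users know $\mathcal S$ and the demand vector $d$.

Sender $j$ broadcasts a function $X_j^d$ of $Z_j$, which may depend on $\mathcal S$. With $X^d=(X_j^d)_{j\in\mathcal S}$, decodability means
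$$H(W_{d_k}\mid Z_k,X^d)=0,\qquad k\notin\mathcal S. \tag{1}$$
A scheme achieves rate $R$ if the total length of the signals is at most $R$ for all $\mathcal S$ and $d$.

Letting $d_k$ vary in (1), we see that any $s+1$ caches determine the library:
$$H(W\mid Z_{\mathcal S},Z_k)=0. \tag{2}$$
Hence $\mu\ge\frac1{s+1}$. Define
$$h=\min\{1,s\mu\},\qquad \delta=h+\mu-1 .$$
By (2),
$$H(Z_{\mathcal S})\le hN,\qquad I(Z_{\mathcal S};Z_k)\le\delta N. \tag{3}$$

### A. Classes of placements

**Definition 1.** A placement is *linear* if the files are vectors over a finite field and every $Z_k$ is a linear function of $W$. Coding across files is allowed.

**Definition 2.** A placement is *file-wise* if $Z_k=(\varphi_{k,n}(W_n))_{n\in[N]}$ for arbitrary, possibly nonlinear, functions $\varphi_{k,n}$.

Neither definition restricts the delivery. Let $R^*$, $R^*_{\rm lin}$ and $R^*_{\rm fw}$ be the infimum of the achievable rates under arbitrary, linear and file-wise placement, respectively. For fixed $s$ they are nondecreasing in $K$, since requesters can be deleted. The notation $N,K\to\infty$ means $\min\{N,K\}\to\infty$ with $s$ and $\mu$ fixed.

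## III. Main Results

For $\frac1{s+1}<\mu\le1$, define
$$R_s(\mu)=\frac{h(1-\mu)}{\delta}=\begin{cases}\dfrac{s\mu(1-\mu)}{(s+1)\mu-1},&\mu\le\dfrac1s,\\[3mm] \dfrac{1-\mu}{\mu},&\mu\ge\dfrac1s.\end{cases}$$

**Theorem 1.** *Let $s\ge1$ and $\frac1{s+1}<\mu\le1$.*

*(1) For all $N$ and all $K>s$, each of $R^*$, $R^*_{\rm lin}$ and $R^*_{\rm fw}$ is at most $R_s(\mu)$. For rational $\mu$, one linear and file-wise placement achieves $R_s(\mu)$ simultaneously for all $s<K$ with $(s+1)\mu>1$.*

*(2) Under linear or file-wise placement,*
$$\lim_{N,K\to\infty}R^*_{\rm lin}=\lim_{N,K\to\infty}R^*_{\rm fw}=R_s(\mu).$$

*(3) If $s\ge2$ and $\mu\ge\frac12$, or if $s=1$ and $\mu\ge1/\sqrt2$, then $\lim_{N,K\to\infty}R^*=R_s(\mu)$.*

*(4) In all cases,*
$$\liminf_{N,K\to\infty}R^*\ge\max\Big\{\tfrac12R_s(\mu),\ (s+1)\Big(1-\mu-\sqrt{2(s+1)\mu-2}\Big)\Big\}.$$

The proof is given in Section IV.

**Remark 1.** The tradeoff has two regimes. For $\mu\ge1/s$, it equals the limiting MAN rate, so $\lceil1/\mu\rceil$ arbitrary users can replace the server. For $\mu<1/s$, the senders together hold only part of the library. A requester then knows at most a fraction $\delta/h<\mu$ of what they hold, and the rate diverges as $\mu$ decreases to $\frac1{s+1}$.

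**Remark 2.** Parts (1) and (4) show that at $\mu=1/s$ the large-system rate of unrestricted schemes lies between $s-O(\sqrt s)$ and $s-1$. More generally, the ratio of the two bounds tends to 1 whenever $s\to\infty$ and $s\mu$ tends to 1 from above.

**Remark 3.** Outside the range of Part (3), we do not prove that $R^*$ tends to $R_s(\mu)$. By Part (2), a better limit would require a placement that is both nonlinear and coded across files.

## IV. Proof of Theorem 1

The case $\mu=1$ is trivial, so assume $\mu<1$.

### A. Achievability

Each packet has an index with one digit per user. As in the regenerating codes of Ye and Barg [10], a user's digit selects which linear function of the packet it stores. As in the caching scheme of Yan *et al.* [11], we add packets whose indices differ from a common index in one digit. No sender knows such a sum, but each can compute its own share of it.

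*1) An example with $s=2$ and $\mu=\frac12$.* Split $W_n$ into pairs of symbols $(x_n(a),y_n(a))$, $a\in\{0,1\}^K$. Choose $2K$ distinct field elements $\theta_{k,0},\theta_{k,1}$, $k\in[K]$. User $k$ stores $x_n(a)+\theta_{k,a_k}y_n(a)$ for all $n$ and $a$.

Let $a^{(k)}$ denote $a$ with digit $k$ flipped, and put
$$\hat x(a)=\sum_{k\notin\mathcal S}x_{d_k}(a^{(k)}),\qquad \hat y(a)=\sum_{k\notin\mathcal S}y_{d_k}(a^{(k)}).$$
Sender $j$ can transmit $\hat x(a)+\theta_{j,a_j}\hat y(a)$, since its digit is never flipped. The two signals together reveal $\hat x(a)$ and $\hat y(a)$.

Requester $k$ forms $\hat x(a)+\theta_{k,a_k}\hat y(a)$ and cancels the other requesters' terms using its cache. What remains is a combination of its own packet $a^{(k)}$ with coefficient $\theta_{k,a_k}$. It stores the combination with coefficient $\theta_{k,1-a_k}$, so it decodes the packet. The rate is 1 for every $K$.

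*2) General placement.* By continuity of $R_s$, it suffices to treat $\mu=m/D$ with integers $m$ and $D$. Let $L=D!$, and let $q$ be a large prime. Split each file into packets
$$W_n(a,u)\in\mathbb F_q^D,\qquad a\in[L]^K,\ u\in[L].$$
User $k$ stores $G_k(a_k)W_n(a,u)$ for all $n,a,u$. The $m\times D$ matrices $G_k(1),\dots,G_k(L)$ are chosen below.

*3) Delivery.* Put $g=\min\{D,sm\}=hD$ and $c=g+m-D=\delta D$. Then $1\le c<g\le D$. Since $g$ and $c$ divide $L$, the index set splits into boxes of the form $[g]^K\times[c]$. We serve each box separately, and relabel its indices accordingly.

Let $\Lambda$ be a Cauchy matrix with rows indexed by $[g]\times[g-c]$ and columns indexed by $[g]\times[c]$. All its square submatrices are invertible. Write $a[k\leftarrow b]$ for $a$ with digit $k$ replaced by $b$. For $a\in[g]^K$ and $v\in[g-c]$, define
$$Q(a,v)=\sum_{k\notin\mathcal S}\ \sum_{b\in[g],\,u\in[c]}\Lambda_{(a_k,v),(b,u)}\,W_{d_k}(a[k\leftarrow b],u). \tag{4}$$
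For $j\in\mathcal S$, every packet in (4) has $j$-th digit $a_j$. So Sender $j$ can compute $G_j(a_j)Q(a,v)$.

Stack the matrices $G_j(a_j)$, $j\in\mathcal S$, and let $\Gamma$ consist of the first $g$ rows. The senders transmit $\Gamma Q(a,v)$ for all $(a,v)$. The rate is
$$\frac{g^K(g-c)\,g}{g^Kc\,D}=\frac{g(D-m)}{cD}=R_s(\mu).$$

*4) Decoding.* Fix a requester $k$ and all digits except the $k$-th. This fixes $\Gamma$. Let $w(b,u)=W_{d_k}(a[k\leftarrow b],u)$. Let $z(a',v)$ be the sum of the other requesters' terms in $Q(a[k\leftarrow a'],v)$.

Every packet in $z(a',v)$ has $k$-th digit $a'$. Therefore User $k$ knows
$$G_k(b)w(b,u),\qquad G_k(a')z(a',v),\qquad \Gamma\Big(z(a',v)+\sum_{b,u}\Lambda_{(a',v),(b,u)}w(b,u)\Big) \tag{5}$$
for all values of the indices. Treat all entries of $w$ and $z$ as unknowns. There are $g^2D$ unknowns and $g^2m+g^2(g-c)=g^2D$ equations. The determinant of (5) is a polynomial in the entries of the matrices $G$. We show that it is nonzero by giving one choice of entries for which (5) determines $w$ and $z$.

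Let $\Gamma$ select the first $g$ coordinates. Let $G_k(b)$ select the last $D-g$ coordinates together with the cyclic interval $T_b=\{b,\dots,b+c-1\}\subset[g]$. These are $m$ coordinates in total. System (5) now separates by coordinate, and every coordinate $i>g$ is known directly.

Consider a coordinate $i\le g$. It belongs to exactly $c$ of the intervals. The entries $w(b,u)_i$ not given by the first group in (5) are the $(g-c)c$ entries with $i\notin T_b$. For each of the $c(g-c)$ pairs $(a',v)$ with $i\in T_{a'}$, the entry $z(a',v)_i$ is known and can be cancelled from the third group. The resulting equations involve the missing entries through a square submatrix of $\Lambda$. So they determine $w$, and the third group then determines $z$.

There are finitely many such determinants as $s$, $\mathcal S$, $k$, the box and the fixed digits vary. Their product is a nonzero polynomial whose degree is bounded independently of $q$. For large $q$, it is nonzero at some point over $\mathbb F_q$. This point defines the placement and proves Part (1).

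### B. Converse

The first lemma holds for every scheme. It says that, on a suitable list of demands, each signal overlaps a typical requester's cache by as much as that requester lacks of a file.

Fix $\mathcal S$ and an integer $\ell\ge2$, and keep only $\ell^2$ requesters. Let $\kappa$ be a uniformly chosen requester, independent of everything else, and put $Y=(\kappa,Z_\kappa)$.

**Lemma 1.** *Suppose a scheme achieves rate $R$, and let $\varepsilon=\ell^\ell R/N+(2R+2)/\ell$. For every finite random variable $B$ jointly distributed with $W$, there is a list $\mathcal D$ of $n$ demand vectors, $1\le n\le\ell^\ell$, whose signals $X^{\mathcal D}$ satisfy*
$$I(X^{\mathcal D};Y\mid B)\ge n\Big(\frac{H(W\mid Y,B)}{N}-\varepsilon\Big).$$

The proof is in Appendix A.

*1) Linear placement.* Regard all linear maps as maps over the prime field. Identify a space of linear forms in $W$ with the random variable given by their values. Let $V$ be the space spanned by the senders' caches.

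We order the parts of $V$ by how well the requesters know them, in the manner of a Harder–Narasimhan filtration [12]. Put $V_0=0$. While $V_{j-1}\ne V$, let $V_j$ maximize
$$\frac{I(E;Y\mid V_{j-1})}{H(E\mid V_{j-1})}$$
over subspaces $V_{j-1}\subsetneq E\subseteq V$, and call the maximum $p_j$. The process ends with $V_e=V$. We have $1\ge p_1\ge\dots\ge p_e\ge0$, because $p_{j+1}>p_j$ would make $V_{j+1}$ a better choice than $V_j$.

**Lemma 2.** *For every function $X$ of $V$, linear or not, and every $0\le i<e$,*
$$I(X;Y\mid V_i)\le\sum_{j>i}p_j\,I(X;V_j\mid V_{j-1}).$$

The proof is in Appendix B.

Fix $\gamma>0$. Define $\omega_0,\dots,\omega_{e-1}$ by
$$\sum_{i<j}\omega_i=\frac1{p_j+\gamma},\qquad j\in[e].$$
These weights are nonnegative and sum to at most $1/\gamma$. Let $\iota$ be an independent index with probabilities proportional to them. Apply Lemma 1 to $B=(\iota,V_\iota)$, and write $X=X^{\mathcal D}$. By Lemma 2 and then Lemma 1,
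$$nR\ge\sum_jI(X;V_j\mid V_{j-1})\ge\sum_i\omega_iI(X;Y\mid V_i)\ge n\Big(\sum_i\omega_i\frac{H(W\mid Y,V_i)}N-\frac\varepsilon\gamma\Big). \tag{6}$$

Let $h_j=H(V_j\mid V_{j-1})/N$. By (2),
$$H(W\mid Y,V_i)=H(V\mid Y,V_i)=N\sum_{j>i}h_j(1-p_j).$$
Put $h'=\sum_jh_j$ and $\bar p=\sum_jh_jp_j/h'$. Then $h'\le h$ by (3), and $h'(1-\bar p)=H(W\mid Y)/N\ge1-\mu$. Consequently $\bar p\le1-(1-\mu)/h=\delta/h$. The function $(1-p)/(p+\gamma)$ is convex, so (6) gives
$$R+\frac\varepsilon\gamma\ \ge\ \sum_jh_j\frac{1-p_j}{p_j+\gamma}\ \ge\ \frac{h'(1-\bar p)}{\bar p+\gamma}\ \ge\ \frac{1-\mu}{\delta/h+\gamma}.$$

We may assume $R\le R_s(\mu)$, since otherwise there is nothing to prove. Letting $N,K\to\infty$, then $\ell\to\infty$, and then $\gamma\to0$ proves Part (2) for linear placement.

*2) File-wise placement, and arbitrary placement with large caches.* For $t\in[r]$ and $b=r-t$, put
$$L_t=(1-\mu)\Big(1+\frac{2b}{t+1}\Big)-\delta\,\frac{b(b+1)}{t(t+1)}. \tag{7}$$
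Let $\sigma=1$ if $s\mu\ge1$, and $\sigma=s+1$ otherwise.

**Lemma 3.** *For fixed $K$, $s$ and $\mu\ge\frac1{s+1}$, we have $\liminf_{N\to\infty}R^*_{\rm fw}\ge L_t$. If $\sigma b(b-1)\le t(t+1)$, then also $\liminf_{N\to\infty}R^*\ge L_t$.*

The proof is in Appendix C. It adapts the argument for [2, Theorem 4] to senders that lack part of the library. When $s\mu\ge1$, the bound on $R^*$ already follows from that theorem.

Let $y=(1-\mu)/\delta$, take $b=\lfloor yt\rfloor$, and let $t\to\infty$. Then
$$L_t\to(1-\mu)(1+2y)-\delta y^2=(1-\mu)+\frac{(1-\mu)^2}{\delta}=R_s(\mu).$$
Since the optimal rates are nondecreasing in $K$, this completes Part (2).

The extra condition of Lemma 3 holds whenever $\sigma y^2\le1$. If $s\ge2$ and $\mu\ge\frac12$, then $\sigma=1$ and $y\le1$. If $s=1$, the condition reads $\sqrt2(1-\mu)\le2\mu-1$, which is $\mu\ge1/\sqrt2$. This proves Part (3).

*3) Arbitrary placement.* For $j\in[s]$, define
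$$I_j=\mathbb E\,I(Z_{\mathcal J};Z_k),\qquad \xi_j=\mathbb E\,H(W_{d_k}\mid Z_k,X^d_{\mathcal J}).$$
The averages are uniform over $\mathcal S$, subsets $\mathcal J\subseteq\mathcal S$ of size $j$, requesters $k$ and demands $d$.

**Lemma 4.** *Every scheme achieving rate $R$ satisfies, for $j\in[s]$ and $u\in[r]$,*
$$\frac jsR\ge\sum_{i=0}^{u-1}\Big(1-\mu-\xi_j-i\,\frac{I_j+1}N\Big).$$

The proof is in Appendix D. We also use the trapezoid bound for a convex function:
$$\sum_{i\ge0}(\alpha-i\beta)^+\ge\frac\alpha2+\frac{\alpha^2}{2\beta},\qquad\alpha,\beta>0. \tag{8}$$
For $j=s$, we have $\xi_s=0$ and $I_s\le\delta N$. Lemma 4 and (8), with $\alpha=1-\mu$ and $\beta=\delta$, give the bound $\frac12R_s(\mu)$ in Part (4).

For the other bound, put $\Delta=(s+1)\mu-1$ and $x=\sqrt{2\Delta}$. Fix $R>\liminf_{N,K\to\infty} R^*$ and $\ell^2\ge s+1$, and consider schemes of rate $R$ with $N,K\to\infty$.

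Apply Lemma 1 repeatedly, each time taking for $B$ all signals collected so far. After $\tau$ demands, $H(W\mid Y,B)\ge N-M-\tau R$. Stop when the number $T$ of demands first reaches $xN/R$, so that $T/N\to x/R$. By the chain rule, the collected signals $U$ satisfy
$$I(U;Y)\ge T(1-\mu-\varepsilon)-\frac{T^2R}{2N}. \tag{9}$$

On the other hand, any set $\mathcal T$ of $s+1$ requesters determines $W$. Hence
$$\sum_{k\in\mathcal T}I(U;Z_k)\le(s+1)M-H(Z_{\mathcal T}\mid U)\le\Delta N+TR .$$
Averaging over $\mathcal T$ gives $(s+1)I(U;Y)\le\Delta N+TR$. Combine this with (9), and let $N\to\infty$ and then $\ell\to\infty$. Since $\Delta/x=x/2$,
$$R\ge(s+1)\,\frac{1-\mu-x/2}{1+x/2}\ge(s+1)(1-\mu-x).$$
This completes the proof of Theorem 1. ∎

## V. Discussions

### A. Scenario 1: one sender and finitely many users

For $s=1$, Lemma 3 is tight for each $K$.

**Theorem 2.** *Let $s=1$ and $r=K-1\ge2$. As $N\to\infty$, $R^*_{\rm fw}$ converges to the piecewise linear function with corner points*
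$$(\mu_t,\rho_t)=\Big(\frac r{2r-t},\ \frac{r(r-t)}{(2r-t)(t+1)}\Big),\qquad t=0,1,\dots,r.$$
*The unrestricted rate $R^*$ has the same limit on $[\mu_{t-1},\mu_t]$ if $t=1$ or $2(r-t)(r-t-1)\le t(t+1)$.*

*Proof.* For achievability, we precede the MAN placement by an MDS code, as is done in [7], [8]. Split each file into $\binom rt(2-t/r)$ symbols. This is the number of $(t+1)$-subsets of $[K]$ that meet a given pair of users. Encode them into MDS-coded symbols $C_{n,\mathcal T}$, one for each $(t+1)$-subset $\mathcal T$. User $k$ stores those with $k\in\mathcal T$, so $\mu=\mu_t$.

For each $(t+1)$-set $\mathcal Q$ of requesters, Sender $j$ transmits
$$\sum_{k\in\mathcal Q}C_{d_k,\,(\mathcal Q\setminus\{k\})\cup\{j\}}.$$
Requester $k$ then has every symbol of its file whose index meets $\{j,k\}$, and decodes. There are $\binom r{t+1}$ transmissions, which gives rate $\rho_t$.

For the converse, $h=\mu$ and $\delta=2\mu-1$, so $L_t$ is affine in $\mu$. At $\mu_t$ we have $1-\mu=hb/r$ and $\delta=ht/r$, and (7) equals $hb/(t+1)=\rho_t$. At $\mu_{t-1}$ we have $1-\mu=h(b+1)/r$ and $\delta=h(t-1)/r$, and (7) equals $h(b+1)/t=\rho_{t-1}$.

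Lemma 3 therefore gives all claims except the unrestricted one for $t=1$. That claim follows from Lemma 4 with $j=1$ and $u=r$, which gives $\liminf_N R^*\ge r(1-\mu)-\binom r2\delta=L_1$. ∎

**Remark 4.** For $K=3$, the corner points are those of [5, Theorem 1] for $N\ge4$. At $\mu=\frac12$ and $N\to\infty$, every scheme with one sender needs rate $(K-1)/2$. A second sender brings the rate down to at most 1, for every $K$.

### B. Scenario 2: one-shot delivery

The authors of [5] suggested looking beyond one-shot delivery for the traditional D2D problem. There it can save at most a constant factor [4]. With random senders, the saving is unbounded.

Call a scheme *one-shot* if, for every $\mathcal S$, $d$ and requester $k$, there are functions $U_j$ of $W_{d_k}$, $j\in\mathcal S$, such that
$$H(U_j\mid Z_k,X^d_j)=0,\qquad H(W_{d_k}\mid Z_k,U_{\mathcal S})=0.$$
This includes the bitwise definition of [4].

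**Theorem 3.** *Let $s\ge3$ and $\mu=1/s$. As $N,K\to\infty$, every one-shot scheme, with any placement, has rate at least $s(s-2)/8-o(1)$. In contrast, $R^*\le s-1$ for all $N$ and $K$.*

*Proof.* By Han's inequality, the average of $H(U_{\mathcal J}\mid Z_k)$ over $j$-subsets of $\mathcal S$ is at least $\frac jsH(W_{d_k}\mid Z_k)$. Also,
$$H(W_{d_k}\mid Z_k,X_{\mathcal J}^d)\le H(W_{d_k}\mid Z_k)-H(U_{\mathcal J}\mid Z_k).$$
Hence $\xi_j\le1-j/s$.

The sequence $I_j$ is nondecreasing. The chain rule and (2) give $\sum_{j=1}^sI_j\le(s+1)M-N=N/s$. Thus $I_j\le N/(s(s+1-j))$.

For $j\ge2$, apply Lemma 4 and (8) with $\alpha=(j-1)/s$ and $\beta=1/(s(s+1-j))$. This gives
$$R+o(1)\ge\frac{(j-1)^2(s+1-j)}{2j}\ge\frac{(j-2)(s+1-j)}2 .$$
Taking $j=\lfloor(s+3)/2\rfloor$ proves the lower bound. The upper bound is Theorem 1(1). ∎

## VI. Conclusions

We determined the large-system tradeoff of D2D coded caching with random requesters and $s$ senders, for every $s$ and every cache size above the feasibility threshold, under linear or file-wise placement. Any $s$ users attain the limiting MAN rate once their caches add up to the library size. At that cache size and for large $s$, this requires decoding from several senders jointly. The scheme is also asymptotically optimal among all schemes in the ranges of Theorem 1(3).

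The unrestricted converse outside those ranges remains open, as does the general finite-$K$ tradeoff. Our construction uses exponentially many packets in $K$, and we have not tried to reduce this number.

## Appendix A: Proof of Lemma 1

For $0\le i\le\ell$, define *ensemble $i$* as follows. Choose a uniform set $\mathcal A$ of $\ell^2-\ell+i$ requesters, and give them independent uniform demands. Generate $d^0,d^1,\dots$ by keeping these demands fixed and drawing all other entries independently and uniformly. Expectations below are over these choices. Put
$$a_i=\mathbb E\,H\big(X^{d^0}\mid B,X^{d^1},\dots,X^{d^{\ell^i}}\big).$$
Since $a_0\le R$ and $a_\ell\ge0$, some $i\in[\ell]$ satisfies $a_{i-1}-a_i\le R/\ell$.

Let $n=\ell^i$, and draw $\mathcal D=(d^1,\dots,d^n)$ from ensemble $i$. The chain rule and exchangeability give
$$\mathbb E\,H(X^{\mathcal D}\mid B)\ge na_i. \tag{10}$$

Now condition on the event $\kappa\in\mathcal A$. This changes neither the law of $(\mathcal A,\mathcal D)$ nor the marginal law of $\kappa$. Draw a list $\mathcal D'$ of $n/\ell$ demands that agree with $\mathcal D$ on $\mathcal A\setminus\{\kappa\}$ and have fresh entries elsewhere. All vectors in $\mathcal D$ have the same entry $d_\kappa$. For each realization,
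$$H(X^{\mathcal D}\mid Z_\kappa,B)\le1+\frac{nR}\ell+\sum_{d\in\mathcal D}H(X^d\mid Z_\kappa,B,X^{\mathcal D'},W_{d_\kappa}). \tag{11}$$
By (1), each term of the sum is at most
$$H(X^d\mid B,X^{\mathcal D'})-H(W_{d_\kappa}\mid Z_\kappa,B,X^{\mathcal D'}). \tag{12}$$

For a single $d\in\mathcal D$, the sequence $(d,\mathcal D')$ follows ensemble $i-1$, with fixed set $\mathcal A\setminus\{\kappa\}$. So the first entropy in (12) has expectation $a_{i-1}$.

The index $d_\kappa$ is uniform and independent of $(\kappa,\mathcal D')$. By subadditivity over the files, the second entropy in (12) has expectation at least $\theta-nR/N$, where $\theta=H(W\mid Y,B)/N\le1$.

Subtract (11) from (10) and use $1\le n/\ell$. This gives
$$\mathbb E\big[I(X^{\mathcal D};Z_\kappa\mid B)\,\big|\,\kappa\in\mathcal A\big]\ge n\Big(\theta-\frac{nR}N-\frac{2R+1}\ell\Big).$$
The event has probability at least $1-1/\ell$, and mutual information is nonnegative on its complement. Thus $\mathbb E\,I(X^{\mathcal D};Y\mid B)\ge n(\theta-\varepsilon)$. Some realization of $\mathcal D$ attains this bound. ∎

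## Appendix B: Proof of Lemma 2

We use a finite-field Brascamp–Lieb inequality. It is known (see [13] for finite abelian groups). We include a short proof by the doubling method, as used for example in [14].

Let $\Omega$ be a finite vector space over a prime field. Let $C_1,\dots,C_\nu$ be spaces of linear forms on $\Omega$, and let $\pi_k:\Omega\to C_k^*$ be the evaluation maps. For a random vector $w$, let $\operatorname{def}(w)$ be the entropy of the uniform distribution on its ambient space minus $H(w)$.

*Claim. Suppose that $\frac1\nu\sum_k\dim(E\cap C_k)\le p\dim E$ for every space $E$ of linear forms. Then every random $w\in\Omega$ satisfies*
$$f(w):=p\operatorname{def}(w)-\frac1\nu\sum_k\operatorname{def}(\pi_kw)\ge0 .$$

Among the minimizers of $f$, choose $w$ of largest entropy. It exists by compactness. Let $w'$ be an independent copy. Then
$$2H(w)=H(w+w')+H(w\mid w+w'),$$
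$$2H(\pi_kw)\ge H(\pi_k(w+w'))+H(\pi_kw\mid w+w').$$
So $2f(w)$ is at least $f(w+w')$ plus the average of $f$ over the conditional laws of $w$ given $w+w'$. Hence $w+w'$ is also a minimizer, and
$$H(w+w')\le H(w)=H(w+w'\mid w').$$

Thus $w+w'$ is independent of $w'$. The law of $w$ is therefore invariant under translation by differences of points in its support, so it is uniform on a coset of a subspace. Let $E$ be the annihilator of that subspace. Then $f(w)$ is a positive multiple of $p\dim E-\frac1\nu\sum_k\dim(E\cap C_k)$, which is nonnegative. This proves the claim.

Now put $C_{k,j}=Z_k\cap V_j$. Two spaces of linear forms in a uniform vector are conditionally independent given their intersection. In particular, $Z_k$ is independent of $V$ given $C_{k,e}$, and $C_{k,j}$ is independent of $V_{j-1}$ given $C_{k,j-1}$. Therefore
$$I(X;Z_k\mid V_i)=\sum_{j>i}I(X;C_{k,j}\mid V_i,C_{k,j-1})\le\sum_{j>i}I(X;C_{k,j}\mid V_{j-1}). \tag{13}$$

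Given the value of $V_{j-1}$, the value of $V_j$ is uniform on a translate of $\Omega=(V_j/V_{j-1})^*$. The images of the spaces $C_{k,j}$ in $V_j/V_{j-1}$ satisfy the hypothesis of the claim with $p=p_j$. Indeed, for $V_{j-1}\subseteq E\subseteq V_j$, the normalized dimension of the relevant intersection is
$$I(E;C_{k,j}\mid V_{j-1})\le I(E;Z_k\mid V_{j-1}),$$
and the average of the right side over $k$ is at most $p_jH(E\mid V_{j-1})$.

Apply the claim to the conditional law of $V_j$ given each value of $(V_{j-1},X)$, and average. This gives
$$\frac1{\ell^2}\sum_kI(X;C_{k,j}\mid V_{j-1})\le p_jI(X;V_j\mid V_{j-1}).$$
Averaging (13) over $k$ finishes the proof. ∎

## Appendix C: Proof of Lemma 3

For $b=0$, the claim is the single-user bound $M+NR\ge N$. Assume $b\ge1$ and $N\ge b$. Fix $\mathcal S$ and label the requesters $1,\dots,r$.

Put $N_i=\lceil iN/b\rceil$ and $\alpha=\lceil N/b\rceil$. For $i\in[b]$, block $i$ consists of the files $N_{i-1}+1,\dots,N_i$. It has at most $\alpha$ files.

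Form $t+1$ groups of $\alpha$ demand vectors. In group $a$, Requester $k$ asks in turn for all files of block $i=k+a-t-1$ if $i\in[b]$. Otherwise it always asks for $W_1$. Let $U_a$ denote the signals of the first $a$ groups, and define
$$\Psi(a,i)=H(Z_{\mathcal S}\mid U_a,W_{[N_i]}),\qquad J_k(a,i)=I(Z_{\mathcal S};Z_k\mid U_a,W_{[N_i]}).$$

For $(a,i)\in[t+1]\times[b]$, Requester $k=i-a+t+1$ decodes block $i$ from $(Z_k,U_a)$. Hence $\Psi-J_k$ has the same value at $(a,i-1)$ and at $(a,i)$. Since the signals are functions of $Z_{\mathcal S}$, the quantity $J_k$ is nonincreasing in $a$. Thus
$$\Psi(a,i-1)-\Psi(a,i)=J_k(a,i-1)-J_k(a,i)\le J_k(a-1,i-1)-J_k(a,i).$$

Sum over all $(a,i)$. The left side telescopes in $i$, with $\Psi(a,b)=0$. The right side telescopes along the diagonals, on each of which $k$ is constant. We obtain
$$\sum_{a=1}^{t+1}\Psi(a,0)\le\sum_{a=1}^tJ_{t+1-a}(a,0)+\sum_{i=0}^{b-1}J_{t+1+i}(0,i).$$
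Dropping $\Psi(t+1,0)$ and using (2) gives
$$\sum_{a=1}^tH(W\mid Z_{t+1-a},U_a)\le\sum_{i=0}^{b-1}I(Z_{\mathcal S};Z_{t+1+i}\mid W_{[N_i]}). \tag{14}$$

Requester $k=t+1-a$ asks only for $W_1$ in the first $a$ groups. Each of these $a\alpha$ signals has entropy at most $R-H(W_1\mid Z_k)$ given $(Z_k,W_1)$. Hence
$$H(W\mid Z_k,U_a)\ge N-M-1-a\alpha\big(R-H(W_1\mid Z_k)\big). \tag{15}$$

We now average (14) and (15) over all labellings of the $K$ users and the $N$ files. Let $z(n)$ be the average of $H(Z_k\mid W_{[n]})$, and write $\mu-\eta$ for the average of $I(Z_k;W_1)$. Since the files are independent, $I(Z_k;W_{[n]})\ge\sum_{i\le n}I(Z_k;W_i)$. Therefore
$$z(n)\le\mu(N-n)+\eta n. \tag{16}$$
Taking $n=N$ shows that $\eta\ge0$, and clearly $\eta\le\mu$.

The average of $I(Z_{\mathcal S};Z_k\mid W_{[n]})$ is at most $z(n)$. By (2), it is also at most $(s+1)z(n)-(N-n)$. Use the first bound if $s\mu\ge1$ and the second otherwise. In both cases the average is at most $\delta(N-n)+\sigma\eta n$. It follows that
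$$\alpha\,\frac{t(t+1)}2\,\big(R-(1-\mu)-\eta\big)\ge t(N-M-1)-\sum_{i=0}^{b-1}\big(\delta(N-N_i)+\sigma\eta N_i\big).$$
As $N\to\infty$, this becomes
$$R\ge L_t+\eta\Big(1-\frac{\sigma b(b-1)}{t(t+1)}\Big)-o(1),$$
uniformly over schemes. This proves the claim for $R^*$.

For file-wise placement, $z(n)=z(0)(N-n)/N\le\mu(N-n)$. So the last term of (16) can be omitted, and the term containing $\sigma$ disappears. Then $R\ge L_t+\eta-o(1)$ for every $t$. ∎

## Appendix D: Proof of Lemma 4

We combine the sequential cut-set argument of [2, Lemma 2] with the copy technique of Zhang and Yeung [15].

Fix $\mathcal S$, $\mathcal J$ and $u$ requesters, labelled $1,\dots,u$. Given $Z_{\mathcal J}$, draw conditionally independent libraries $W^{(1)},\dots,W^{(u)}$, each with the conditional law of $W$. Let $Z_k'$ be the cache of User $k$ computed from $W^{(k)}$. Since $X^d_{\mathcal J}$ is a function of $Z_{\mathcal J}$, each triple $(X^d_{\mathcal J},W^{(k)},Z'_k)$ has its original distribution.

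Put $O_k=(Z_i',W^{(i)}_{d_i})_{i<k}$. By the chain rule,
$$H(X_{\mathcal J}^d)\ge\sum_{k=1}^uI(X^d_{\mathcal J};W^{(k)}_{d_k}\mid Z_k',O_k)\ge\sum_{k=1}^u\Big(H(W^{(k)}_{d_k}\mid Z'_k,O_k)-H(W_{d_k}\mid Z_k,X^d_{\mathcal J})\Big).$$

The variable $O_k$ does not depend on $d_k$. So the average over $d_k$ of the first entropy in the last sum is at least
$$\frac{H(W^{(k)}\mid Z_k',O_k)}N\ge1-\mu-\frac{I(W^{(k)};O_k)}N .$$
Conditional independence gives
$$I(W^{(k)};O_k)\le I(Z_{\mathcal J};O_k)\le\sum_{i<k}\big(I(Z_{\mathcal J};Z_i)+1\big).$$

Finally, average over $d$, $\mathcal S$, $\mathcal J$ and the ordered choice of requesters. The average of $H(X^d_{\mathcal J})$ is at most $\frac jsR$, and the lemma follows. ∎
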